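# Order-Optimal Convergence Rate for Resilient Scalar Optimization with a Trusted Backbone and Any Number of Attackers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed optimization can survive any number of Byzantine attackers when the trusted agents form a connected dominating set. We determine how fast it can be done. The network is static, undirected and synchronous, the costs are scalar, convex, continuously differentiable and Lipschitz, and each agent evaluates one derivative per round. Let $h$ be the largest distance between trusted agents once the attackers are deleted. We give a deterministic algorithm that knows neither the attackers nor their number and sends a constant number of values per link and round. All uncompromised agents converge to one minimizer of a weighted average of the trusted costs, with any prescribed feasible lower bound on the weights. Accuracy $\varepsilon$ takes $O(h\log(1/\varepsilon)/\log(h+1))$ rounds plus a term independent of $\varepsilon$. On every such network and for every attacker set, no deterministic algorithm has a better order as $\varepsilon\to0$, even if it is told who the attackers are. Algorithms confined to the trusted agents obey the same lower bound with $h$ replaced by the diameter of the trusted subgraph, which can be far larger. We also show that the algorithm of Zhao, He and Wang for this setting need not converge.**

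***Index Terms*—Distributed Optimization, Adversarial Attacks, Trusted Agents, Convergence Rate, Lower Bounds**

## I. Introduction

Agents in a cyber-physical system often have to agree on a decision that balances their local costs, and one compromised agent can steer an unprotected protocol to any value [3]. A defense is useful only if it delivers its answer in time. We therefore need to know both what can be computed under attack and how quickly.

Most defenses limit the number of attackers. Su and Vaidya [2] and Sundaram and Gharesifard [3] treat scalar costs in this way. For strongly convex costs on robust graphs, Kuwaranancharoen and Sundaram [4] prove geometric convergence to a neighborhood of the optimum. Gaucher *et al.* [5] obtain acceleration in a server model with few attackers. A malicious majority can be tolerated given extra resources, such as stochastic trust observations [6] or a connected dominating set of trusted agents [7]. We call such a set a backbone.

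Zhao, He and Wang [1] brought the backbone to optimization with an algorithm named RDO-T. Their Theorem 1 asserts that, under any number of attackers, the agents converge to a minimizer of a weighted average of the trusted costs. It gives no rate, and its lower bound on the weights is exponentially small in the backbone diameter. As they remark, equal weights can be had by optimizing on the backbone alone, and an optimal fault-free method [8] can be used there. They suggest, with simulations, that listening to untrusted agents may be faster and may give a better final point. We know of no earlier proof that untrusted agents can improve the rate under arbitrarily many attackers.

We obtain such an improvement by computing over short untrusted paths while the backbone checks the results in the background. Several ingredients are borrowed. Removing a disputed pair, and excluding a party with too many disputes, is dispute control [9]. Locating faulty relays only after a failed aggregation appears in [10], where cryptographic keys are used. Flow conservation as a test of routers appears in [11], and bisection of a contested sum in [12]. The effect of delay on search was studied in [13].

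Our setting differs from these in two respects. There are no keys, no replicated data and no known bound on the attackers. Moreover, the running time has to adapt to an unknown subgraph, namely the one that the attackers leave behind. For the model of Section II, our contributions are as follows.

1. We design an algorithm with audited relays, RDO-AR. Under the graph and cost assumptions of [1], with the Lipschitz constant known, it converges to a single point for any feasible lower bound on the weights. Without attackers, that point is the best admissible one for the whole network.
2. We prove that its rate is governed by distances among the uncompromised agents. This rate is optimal among deterministic algorithms, up to an absolute constant, for every network and attacker set.
3. We bound the additional delay that attackers can cause. On a family of networks, this bound is optimal among deterministic algorithms up to a factor $O(\log^2 n)$.

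Section II sets up the problem, and Section III presents the algorithm and the theorems. Section IV gives examples, including a counterexample to the convergence assertion of [1]. Sections V and VI discuss limitations and conclude. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Network Model

The network is a static undirected graph $G=(V,E)$ with $V=\{1,\dots,n\}$. Its agents are trusted, normal or adversarial, and form the sets $V_t$, $V_n$ and $V_a$. Trusted and normal agents follow the algorithm and are called *regular*. Normal and adversarial agents are called *untrusted*. As in [1], write $n_2=|V_t|$, $n_0=|V_t\cup V_n|$ and $n_a=|V_a|$. An agent knows its own identifier and those of its neighbors, and it knows which of these agents are trusted.

***Assumption 1:*** The subgraph induced by $V_t$, called the *backbone*, is connected, and every untrusted agent has a trusted neighbor.

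***Definition 1:*** Let $d$ be the diameter of the backbone. Let $h$ be the largest distance between two trusted agents in the subgraph induced by the regular agents.

We take $n_2\ge2$, so that $1\le h\le d$. (For $n_2=1$, Theorem 1 holds with $h$, $d$ and the tree depths below set to 1.) The agents do not know $h$, since it depends on $V_a$.

Knowledge of $G$ is optional. If the trusted agents know $G$, let $\Delta$ be the largest number of untrusted neighbors of an untrusted agent. Otherwise let $\Delta=n$. Put
$$\Gamma=(1+n_a)\bigl(1+\min\{n_a,\Delta\}\bigr)\le(1+n_a)^2 .$$

### B. Distributed Optimization under Adversarial Attacks

***Assumption 2:*** The cost $f_i:\mathbb R\to\mathbb R$ of each regular agent is convex and continuously differentiable, satisfies $|f_i'|\le L$, and has a nonempty bounded set of minimizers.

Let $R\ge1$ be such that all minimizers of the trusted costs lie in $[-R,R]$. The agents know $L$ but not $R$.

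Time passes in synchronous rounds. In a round, each regular agent may evaluate its own derivative at one point. It then sends a message to each neighbor, which arrives by the end of the round. These evaluations are the only access to the costs. The estimate of agent $i$ after round $k$ is $x_i(k)$.

**Attack model:** The set $V_a$ is any fixed subset of $V\setminus V_t$. Its members know everything, may collude, and may send arbitrary and different messages to their neighbors. Missing or malformed values are read as zero.

The ideal objective is $f=\frac1{n_0}\sum_{i\in V_t\cup V_n}f_i$, but it cannot be minimized exactly under attack [2], [3]. For $0<\mu\le1/n_2$, the target set is instead
$$Y(\mu)=\bigcup\Bigl\{\arg\min\sum_{i\in V_t}\beta_if_i\;:\;\beta_i\ge\mu,\ \sum_{i\in V_t}\beta_i=1\Bigr\}.\tag{1}$$
This is the set $Y(\mu,n_2)$ of [1]. It shrinks as $\mu$ grows, and $Y(1/n_2)$ is the set of minimizers of the trusted average.

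### C. Problem of Interest

We ask how many rounds are needed to bring all regular agents within $\varepsilon\in(0,1]$ of a common point of $Y(\mu)$. The answer is expressed through
$$\Lambda=\ln\frac{2R}{\varepsilon},\qquad \tau(s)=\frac{s+2}{\ln(s+2)} .$$
The function $\tau$ is increasing for $s\ge1$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## III. Main Results

### A. Algorithm Design

In a one-time set-up, the trusted agents elect a *root* and build a breadth-first tree of the backbone, of depth $D\le d$. They learn $n$, $n_2$ and $D$. Each untrusted agent is assigned its lowest-numbered trusted neighbor as its *guardian*. These are standard flooding and pipelining tasks [14]. They take $O(n)$ rounds and use neither the costs nor messages from untrusted agents. We count rounds from the end of the set-up.

The root can now, in $O(D)$ rounds, make an announcement to all regular agents or obtain a sum or minimum of values held by trusted agents. Put $p=\lceil\log_2n\rceil$ and $A=Dp$.

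*1) Search:* The root gathers information through *calls*. A call carries a query $Q=(x,s)\in\mathbb R^2$. A trusted agent $i$ that receives it evaluates $f_i'(x)$ and asks the agents it guards for their derivatives at $x$. It clips each report to $[-L,L]$, and adds the results to $f_i'(x)$ to get $U_i$. Its contribution is
$$z_i=\Bigl(1,\ \ f_i'(x),\ \ \operatorname{sgn}\bigl(\mu s+(1-n_2\mu)f_i'(x)\bigr),\ \ U_i\Bigr).$$
The call is *correct* if every trusted agent uses the root's query and the root obtains $\sum_{i\in V_t}z_i$.

To *probe* $x$, the root makes two calls. The call $(x,0)$ returns a second coordinate $S$ and a fourth coordinate $U$. The call $(x,S)$ then returns a third coordinate $N$. The point is labeled *high* if $N=n_2$ and *low* if $N=-n_2$. In all other cases it is high if $U\ge0$ and low if $U<0$.

The root maintains a radius $\sigma$, initially 1, and later a *bracket*, which is an interval with a low left end and a high right end. A *step of depth $r$* does the following.

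- If there is no bracket, it probes $\pm\sigma$. If $-\sigma$ is low and $\sigma$ is high, the bracket becomes $[-\sigma,\sigma]$. Otherwise $\sigma$ is multiplied by $r+2$.
- If there is a bracket, it cuts it into $r+2$ equal parts and probes the $r+1$ new endpoints. It keeps the leftmost part with a low left end and a high right end.

*2) Relay Calls:* The audits described below may permanently *ban* an agent or *cut* a pair of agents. All verdicts are announced. Given a tolerance $F$, an agent is *active* if it is not banned and belongs to at most $F$ cut pairs. A pair is *open* if it is not cut, both its members are active and, when $G$ is known, it is an edge. Regular agents send and accept the relay traffic described next only on open edges. Guardian messages and announcements are not restricted.

To build a relay tree, the root floods a "join" message for $D$ rounds. An agent that first receives it in the $\ell$-th of these rounds takes *level* $\ell$, chooses one sender as its parent, and forwards the message in the next round. The root has level 0. Trusted agents are never banned and never belong to a cut pair, so each gets a level at most $D$. The root finds and announces the largest level $r$ of a trusted agent. The regular agents of level at most $r$ are the *relays*.

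In a relay call launched in round $t$, a relay of level $\ell$ acts as follows.

- In round $t+\ell$, it forwards on its open edges the query just received from its parent. The root sends its own query. A trusted relay computes its contribution in this round and the next.
- In round $t+2r+2-\ell$, it adds up the replies that arrived in the previous round, together with its own contribution if it is trusted. It sends the sum to its parent as its reply. At the root, this sum is the answer $\hat z$.

A *backbone call* follows the same schedule on the backbone tree, with $r=D$ and with replies accepted only from children in that tree. It is always correct.

One call can be launched per round. A step consists of two batches of at most $r+1$ calls, and each batch fits in $3(r+2)$ rounds. We let every step last exactly $6(r+2)$ rounds.

*3) Checks and Audits:* Let $Q_w$ be the query that relay $w$ used in a relay call with query $Q$. In parallel with the call, the backbone tree distributes $Q$ and returns, $2D+2$ rounds after the launch,
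$$\tilde z=\sum_{i\in V_t}\mathbf 1[Q_i=Q]\,z_i .$$
The call *passes* if $\hat z=\tilde z$ and $\hat z^{(1)}=n_2$. Superscripts denote coordinates.

A failed call is audited. If $\hat z^{(1)}\ne n_2$, set $j=1$ and $\theta_w=1$ for all relays. Otherwise choose $j$ with $\hat z^{(j)}\neq\tilde z^{(j)}$ and set $\theta_w=\mathbf 1[Q_w=Q]$. The root announces the call and this choice. The *flow* of a relay $w$ on the pair $\{w,v\}$ is
$$\phi_w(\{w,v\})=\theta_w\bigl(\text{reply sent by $w$ to $v$}-\text{reply accepted by $w$ from $v$}\bigr)^{(j)}.\tag{2}$$
All other flows of regular agents are zero.

The audit keeps an interval $P$ in the lexicographic list of all pairs, and a *balance* $B_w$ for each active agent. The balance of an untrusted agent is held by its guardian. Initially $P$ is the whole list, $B_w=\sum_e\phi_w(e)$ for trusted $w$, and $B_w=0$ for untrusted $w$.

While $|P|>1$, each active agent states its total flow $B_w'$ over the first half of $P$, and the backbone adds the statements. If the sum is nonzero, the audit keeps the first half with balances $B_w'$. Otherwise it keeps the second half with balances $B_w-B_w'$. When $P=\{e\}$, the verdict is as follows.

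- If some $w$ has $B_w\neq0$ although $w\notin e$ or $e$ is not open, ban one such $w$.
- Otherwise, if $e$ has a trusted member, ban the other member.
- Otherwise, cut $e$.

---

**Algorithm 1 (RDO-AR)**

**Initialization:** Run the set-up, and put $x_i(0)=0$.

**Loop** (one pass is an *epoch*, and $k_0$ rounds have elapsed at its start):

1. Perform $p$ steps with backbone calls, and accept them.
2. Announce $F=\lceil\sqrt{k_0/A}\,\rceil$, and build a relay tree.
3. Perform steps with relay calls, one after another and without waiting for the checks. Start no step after round $2k_0$. Accept a step once all calls made in this line up to its end have passed.
4. At the first failed check, stop, restore the search state left by the last accepted step, and audit the failed call. In every case, let the calls in transit finish before the next epoch.

**Output:** After each accepted step, the root announces the midpoint of the resulting bracket, if there is one. The estimate $x_i(k)$ is the latest midpoint received, or 0 before the first.

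---

Each link carries $O(1)$ values per round, and each agent evaluates at most one derivative per round.

### B. Convergence and Optimality of RDO-AR

We first analyze the search with correct calls. We then show that audits blame only the attackers or their links, and that little time is lost to them.

*1) The Search:* Call $\ln(r+2)$ the *gain* of a step of depth $r$.

***Lemma 1:*** Let Assumption 2 hold, and let infinitely many steps of depth at most $D$ be made with correct calls. Then the brackets are nested and shrink to a point $x^\infty\in Y(\mu)$, and
$$f(x^\infty)-f(y)\le\frac{n_aL}{n_0}\,|x^\infty-y|\qquad\text{for all }y\in Y(\mu).\tag{3}$$
A bracket of length at most $\varepsilon$ exists once the total gain reaches $2\Lambda+3\ln(D+2)$.

*Proof:* See Appendix A. ∎

*2) The Audit:*

***Lemma 2:*** Under Assumption 1, a relay call that passes is correct. An audit takes $O(A)$ rounds. It either bans an active adversarial agent, or cuts an open pair of untrusted agents of which at least one is adversarial.

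*Proof:* See Appendix B. ∎

*3) Useful Time:*

***Lemma 3:*** Under Assumption 1, there is an absolute constant $C_0$ such that, under every attack:

i) for every $k$, at least $k/C_0$ of the first $k$ rounds belong to accepted steps;

ii) for $k\ge C_0\Gamma A$, at least $k/4$ of the first $k$ rounds belong to accepted steps of depth at most $h$.

*Proof:* See Appendix C. ∎

*4) Convergence Rate:*

***Theorem 1:*** Let Assumptions 1 and 2 hold, and let $0<\mu\le1/n_2$. For any number of attackers and any attack, the estimates of all regular agents under RDO-AR converge to a common point $x^\infty\in Y(\mu)$ that satisfies (3). Moreover, $|x_i(k)-x^\infty|\le\varepsilon$ for every regular $i$ whenever
$$k\ \ge\ C\min\bigl\{\tau(h)\Lambda+\Gamma d\log n,\ \ \tau(d)\Lambda+d\bigr\},\tag{4}$$
where $C$ is an absolute constant.

*Proof:* See Appendix D. ∎

***Remark 1:*** Theorem 1 delivers the conclusion asserted in [1, Theorem 1], for every $\mu$ up to the largest possible value $1/n_2$, and at a geometric rate. No strong convexity or Lipschitz continuity of the derivatives is needed. If $n_a=0$, then (3) says that $x^\infty$ minimizes the true objective over $Y(\mu)$. Knowledge of $L$ is used only to obtain (3) when $n_a>0$.

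The audit does not depend on the dimension, so it also serves vector problems.

***Corollary 1:*** Let Assumption 1 hold. Let the trusted costs be differentiable on $\mathbb R^m$, and let their average be strongly convex and smooth with known parameters and condition number $\kappa$. Let its minimizer satisfy $\|x^*\|\le R$, and put $N_\varepsilon=\lceil\sqrt\kappa\ln((1+\kappa)R^2/\varepsilon^2)\rceil$. A variant of RDO-AR, with $O(1)$ vectors per link and round, keeps all regular agents within $\varepsilon$ of $x^*$ after
$$O\bigl(\min\{hN_\varepsilon+\Gamma d\log n,\ dN_\varepsilon\}\bigr)$$
rounds, under any attack.

*Proof:* See Appendix D. ∎

As $\varepsilon\to0$, this is the order that Scaman *et al.* [8] prove optimal, in their black-box model, for a fault-free network of diameter $h$.

*5) Lower Bounds:* The next two theorems concern deterministic algorithms in the model of Section II. These algorithms may know $G$ and may send messages of any size.

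***Theorem 2:*** Fix any $G$, $V_t$ and $V_a$ satisfying Assumption 1, any $\mu\in(0,1/n_2]$ and any $L>0$. Fix a deterministic algorithm, which may know $V_a$. For every $k$ there are costs satisfying Assumption 2 with $R=2$ such that, when the attackers stay silent, some trusted agent $u$ has
$$\operatorname{dist}\bigl(x_u(k),Y(\mu)\bigr)\ \ge\ \tfrac1{16}\,(32h+16)^{-\lceil k/h\rceil}.\tag{5}$$
If the trusted agents ignore all messages from untrusted agents, the same holds with $d$ in place of $h$.

*Proof:* See Appendix E. ∎

***Remark 2:*** We have $h\ge(h+2)/3$ and $32h+16\le(h+2)^4$. Hence (5) shows that guaranteeing accuracy $\varepsilon<1/16$ takes at least $\frac1{12}\tau(h)\ln\frac1{16\varepsilon}-h$ rounds. Together with (4), the optimal deterministic time as $\varepsilon\to0$ is
$$\Theta\bigl(\tau(h)\ln(1/\varepsilon)\bigr)$$
for every network and attacker set. Not knowing the attackers therefore costs at most a constant factor in the asymptotic rate.

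It does cost an additive delay, in which the product $n_ad$ cannot be avoided.

***Theorem 3:*** Let $n_a$ and $b$ be positive integers with $n_a\ge2p$, where $n=1+n_a(b+2)$ and $p=\lceil\log_2n\rceil$. There is a network on $n$ agents satisfying Assumption 1, with $d=2b$ and $\Delta=0$, that has the following property. For every deterministic algorithm and every $k\le n_ad/(4p)$, there are costs satisfying Assumption 2 with $R=2$, a set of $n_a$ attackers for which $h\le4$, and an attack, such that some trusted agent $o$ has
$$\operatorname{dist}\bigl(x_o(k),Y(1/n_2)\bigr)>2^{-4n_a}.$$

*Proof:* See Appendix F. ∎

For these instances and $\varepsilon=2^{-4n_a}$, Theorem 1 gives $O(n_ad\log n)$ rounds, while Theorem 3 requires $\Omega(n_ad/\log n)$.

## IV. Illustrative Examples

The following examples are worked out exactly.

**RDO-T need not converge.** Under RDO-T, an agent averages those states in its closed neighborhood that lie within the range of its own and its trusted neighbors' states. It then subtracts $\alpha_kf_i'(x_i(k))$. We run it without its stopping rule on a triangle with trusted agents 1 and 2 and one attacker.

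Let $f_1'(x)=x-1$ and $f_2'(x)=x+1$, both clipped to $[-2,2]$. Let $\alpha_k=1/(k+3)$, and take initial states in $[-1,1]$. The attacker sends $x_1(k)$ to both agents, or sends $x_2(k)$ to both. Each agent then forms $y=wx_1+(1-w)x_2$, with $w=2/3$ or $w=1/3$ respectively, and
$$x_1(k+1)=y(k)-\alpha_k(x_1(k)-1),\qquad x_2(k+1)=y(k)-\alpha_k(x_2(k)+1).$$
Since $\alpha_k\le1/3$, these are convex combinations of $x_1(k)$, $x_2(k)$ and $\pm1$. The states therefore stay in $[-1,1]$, where no clipping occurs. The gap $e=x_1-x_2$ satisfies $e(k+1)=\alpha_k(2-e(k))$, so $e(k)\sim2/k$. While $w$ is held fixed,
$$y(k+1)=y(k)-\alpha_k\bigl(y(k)-(2w-1)\bigr),$$
so both states tend to $2w-1=\pm1/3$.

The attacker uses $w=2/3$ until $x_1>1/4$, then $w=1/3$ until $x_1<-1/4$, and repeats. The states have no limit, contrary to [1, Theorem 1] as stated. Inequality (23) of [1] is where that proof fails, since it treats one point of the target set as a minimizer for the weights of every iteration. The switching mechanism used here was pointed out in [3].

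**Untrusted agents give an unbounded speed-up.** Let the backbone be a path on $n_2$ agents. Add any number of pairwise nonadjacent untrusted hubs, each adjacent to the whole path, and let $G$ be known. Suppose that at least one hub is normal, so that $h\le2$ and $d=n_2-1$. RDO-AR needs $O(\Lambda+(1+n_a)n_2\log n)$ rounds. By Theorem 2, every deterministic method confined to the backbone needs $\Omega\bigl(n_2\ln(1/\varepsilon)/\log n_2\bigr)$ rounds for small $\varepsilon$. The asymptotic speed-up is of order $n_2/\log n_2$, even if all hubs but one are hostile.

## V. Discussions

**Cost of the Method:** RDO-AR is more elaborate than RDO-T. It has a coordinating root, and relays store their last $O(d)$ calls. Normal agents disclose derivative values to their guardians. The checks assume exact arithmetic and synchronous rounds. We do not know whether a leaderless rule with small memory can attain the same rate.

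**Remaining Gaps:** The constants in Remark 2 are not matched. When $\Delta$ is large, the additive term in (4) is quadratic in $n_a$, whereas Theorem 3 gives only a linear dependence. Our lower bounds do not cover randomized algorithms, and secret randomness might shorten the additive delay.

## VI. Conclusion

For scalar convex costs on a synchronous network with a trusted backbone, we determined the order of the optimal deterministic convergence rate under any number of attackers. The rate is set by the distances that remain when the attackers are deleted. One algorithm attains it for every attacker set, and the backbone diameter enters only through a delay that does not depend on the accuracy.

## Appendix

### A. Proof of Lemma 1

For $i\in V_t$, put $H_i=\mu\sum_{j\in V_t}f_j+(1-n_2\mu)f_i$. The weighted averages in (1) are exactly the convex combinations of the $H_i$. Hence
$$x\in Y(\mu)\iff \min_iH_i'(x)\le0\le\max_iH_i'(x).$$
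The minimum and the maximum are continuous and nondecreasing in $x$. Both are negative for $x<-R$ and positive for $x>R$. Thus $Y(\mu)$ is a nonempty interval $[y^-,y^+]\subseteq[-R,R]$.

A probe with correct calls returns $N=\sum_i\operatorname{sgn}H_i'(x)$. So $N=n_2$ exactly when $x>y^+$, and $N=-n_2$ exactly when $x<y^-$. Every low point is therefore at most $y^+$, and every high point is at least $y^-$. Since every untrusted agent reports to exactly one guardian, we also have
$$|U-n_0f'(x)|\le n_aL.\tag{6}$$

A step with $\sigma>R$ creates a bracket. The radius $\sigma^*$ at which the first bracket is created is therefore at most $(D+2)R$. The earlier steps have total gain $\ln\sigma^*$, and the creating step has gain at most $\ln(D+2)$. Each later step divides the length, initially $2\sigma^*$, by the exponential of its gain. The length is thus at most $\varepsilon$ once the total gain reaches
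$$\ln\sigma^*+\ln(D+2)+\ln\frac{2\sigma^*}{\varepsilon}\ \le\ 3\ln(D+2)+\ln\frac{2R^2}{\varepsilon}\ \le\ 3\ln(D+2)+2\Lambda .$$

The brackets $[a^-,a^+]$ are nested, so they shrink to a point $x^\infty$. From $a^-\le y^+$ and $a^+\ge y^-$ we get $x^\infty\in Y(\mu)$.

Let $y\in Y(\mu)$ with $y<x^\infty$. Eventually $a^->y$, so $a^-\in Y(\mu)$, and its low label was caused by $U<0$. By (6), $f'(a^-)<n_aL/n_0$, and by continuity $f'(x^\infty)\le n_aL/n_0$. Convexity gives $f(x^\infty)-f(y)\le f'(x^\infty)(x^\infty-y)$, which proves (3). For $y>x^\infty$, the same argument with $a^+$ gives $f'(x^\infty)\ge-n_aL/n_0$, and (3) follows again. ∎

### B. Proof of Lemma 2

If the call passes, then $\tilde z^{(1)}=n_2$. All trusted agents thus used $Q$, and $\hat z=\tilde z=\sum_iz_i$. The call is correct.

Now let the call fail. We record two properties of the flows (2).

First, if $u$ and $v$ are both regular, then
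$$\phi_u(\{u,v\})+\phi_v(\{u,v\})=0.\tag{7}$$
Indeed, a reply between regular agents goes only from a child to its parent. A regular parent sends "join" in one round only, so its level is one less than the child's. It is therefore a relay, and it accepts the reply for the same call. The child used the query forwarded by that parent, so $\theta_u=\theta_v$.

Second, by the rule for forming replies, the total flow $\sum_e\phi_w(e)$ is zero for normal $w$. It equals $\theta_wz_w^{(j)}$ for a trusted $w$ other than the root, and $z_w^{(j)}-\hat z^{(j)}$ for the root. The initial balances therefore add up to
$$\sum_{i\in V_t}\theta_iz_i^{(j)}-\hat z^{(j)} .$$
In the two cases of the audit this equals $n_2-\hat z^{(1)}$ and $\tilde z^{(j)}-\hat z^{(j)}$ respectively, so it is nonzero.

Consequently the following hold at the start of the audit:
$$\sum_wB_w\ne0,\qquad B_w=\sum_{e\in P}\phi_w(e)\ \text{ for every active regular }w.\tag{8}$$
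Each halving preserves (8), whatever the attackers state. There are at most $2p$ halvings, each taking $O(D)$ rounds, and the verdict takes $O(D)$ more.

Let $P=\{e\}$. A regular agent has zero flow on a pair that does not contain it or is not open. By (8), an agent banned under the first rule is adversarial. If the first rule does not apply, then $e=\{u,v\}$ is open and $B_u+B_v\ne0$. By (7) and (8), one of $u$ and $v$ is adversarial. This justifies the other two rules. ∎

### C. Proof of Lemma 3

In any epoch, only $O(A)$ rounds lie outside accepted steps. Building the tree takes $O(D)$ rounds. Checks finish in the order of launch, $2D+2$ rounds after it, and a step lasts $O(D)$ rounds. So only $O(D)$ rounds are discarded or spent waiting. The audit takes $O(A)$ rounds.

Each epoch opens with $6(D+2)p\ge A$ rounds of accepted steps, which proves i). Line 1 itself takes $O(A)$ rounds. Hence, for an absolute constant $c_1$, each epoch has at most $c_1A$ rounds outside accepted relay steps.

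For ii), put $Z=k/A\ge C_0\Gamma$. We bound the number $J$ of epochs that start within the first $k$ rounds. All of them have $F\le\sqrt Z+1$.

An epoch without a failed check at least doubles $k_0$, and $k_0\ge A$ from the second epoch on. There are thus at most $2+\log_2Z$ such epochs.

Every other epoch ends with a ban or a cut. By Lemma 2 there are at most $n_a$ bans. Charge each cut to an adversarial member of the pair. That member was active, so it belonged to at most $F$ earlier cut pairs. It also belongs to at most $\Delta$ cut pairs in total. Therefore
$$J\le2+\log_2Z+n_a\bigl(1+\min\{\sqrt Z+2,\Delta\}\bigr).$$
If $\Delta\le n_a$, the last term is at most $\Gamma\le Z/C_0$. Otherwise $n_a\le\sqrt\Gamma\le\sqrt{Z/C_0}$, and the last term is at most $4Z/\sqrt{C_0}$. For a large enough absolute constant $C_0\ge72$, we obtain $c_1AJ\le k/4$.

At least $k/4$ rounds in $(k/2,k]$ therefore belong to accepted relay steps. Such a step starts after round $k/2-6(D+2)\ge k/4$, and no later than round $2k_0$ of its epoch. So $k_0\ge k/8$, and
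$$F\ge\sqrt{C_0\Gamma/8}\ge\min\{n_a,\Delta\}.$$

By Lemma 2, a regular agent is never banned, and each of its cut pairs has an adversarial partner. It thus belongs to at most $\min\{n_a,\Delta\}$ cut pairs. In the epoch under consideration, all regular agents are therefore active and all edges between them are open. By induction along a shortest regular path, the level of a trusted agent is at most its distance from the root in the regular subgraph. Messages from attackers can only make "join" arrive earlier. Hence $r\le h$. ∎

### D. Proofs of Theorem 1 and Corollary 1

By Lemma 2, the accepted steps form a run of the search with correct calls. By Lemma 3 i), there are infinitely many of them. Lemma 1 gives $x^\infty\in Y(\mu)$ and (3).

A step of depth $r$ gains $1/(6\tau(r))$ per round, and $\tau$ is increasing. By Lemma 3, the accepted steps that meet the first $k$ rounds have total gain at least $k/(6C_0\tau(d))$. If $k\ge C_0\Gamma A$, their total gain is also at least $k/(24\tau(h))$. All these steps are finished, accepted and announced by round $k+O(d)$.

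Lemma 1 requires a gain of $2\Lambda+3\ln(D+2)$, and
$$\tau(h)\ln(D+2)\le\tau(d)\ln(d+2)=d+2 .$$
So a bracket of length at most $\varepsilon$ has been announced by the time given by either expression in (4). All later accepted brackets lie inside it, and it contains $x^\infty$. This proves Theorem 1.

For Corollary 1, let a query be a point $x\in\mathbb R^m$ and let $z_i=(1,\nabla f_i(x))$. A step makes one call, still lasts $6(r+2)$ rounds, and performs one iteration of Nesterov's method started at 0. The root announces accepted iterates. Lemmas 2 and 3 use only the additivity of the contributions, their first coordinate and the duration of a step, so they remain valid.

For an $\alpha$-strongly convex and $\beta$-smooth function, the iterate after $N$ gradient evaluations has optimality gap at most $\frac{\alpha+\beta}2R^2e^{-N/\sqrt\kappa}$, where $\kappa=\beta/\alpha$ [15, Theorem 3.18]. Its squared distance to $x^*$ is thus at most $(1+\kappa)R^2e^{-N/\sqrt\kappa}$, which is at most $\varepsilon^2$ for $N\ge N_\varepsilon$. By Lemma 3, $N_\varepsilon$ steps are accepted and announced within the stated time. ∎

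### E. Proof of Theorem 2

Splitting a hard instance between two distant agents follows [8]. The scalar construction below must also defeat the queries made while messages are in transit.

We specify derivatives on $[-1,1]$ only. Each is continuous, nondecreasing and bounded by $L$ in absolute value. We extend it by $-L$ on $(-\infty,-2]$, by $L$ on $[2,\infty)$, and linearly in between. Assumption 2 then holds with $R=2$. Unspecified derivatives are zero on $[-1,1]$.

A *profile* is a continuous piecewise-linear function $g$ on $[-1,1]$ with slopes at least $1/2$ and $g(\pm1)=\pm1$. A *window* is an interval $I=(c-\rho,c+\rho)\subseteq(-1,1)$. Its *bump* $\chi$ is continuous, equals 1 on the middle half of $I$, vanishes outside $I$, and has slopes $\pm2/\rho$ in between. If a profile $g$ has slope 1 on $I$ and $0\le t\le\rho/4$, then $g-t\chi$ is a profile with slope 1 on the middle half of $I$.

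Choose trusted agents $u$ and $v$ at distance $h$ in the regular subgraph. Put $M=2h+1$, $\rho_s=(16M)^{-s}$ and $s^*=\lceil k/h\rceil$. Fix $K$ with $K\rho_{s^*}/48>\ln(1/\mu)$. Given profiles $g_u$ and $g_v$, set
$$f_u'=Le^{K(g_u-1)},\qquad f_v'=-Le^{-K(g_v+1)} .$$

For each $s\le s^*$ we construct profiles and a window $I_s=(c_s-\rho_s,c_s+\rho_s)$ such that:

- on $I_s$, both profiles have slope 1 and $g_u(x)+g_v(x)=2(x-c_s)$;
- neither $u$ nor $v$ evaluates its derivative in $I_s$ during the first $sh$ rounds.

For $s=0$, take $g_u(x)=g_v(x)=x$ and $c_0=0$. Given stage $s$, let $\chi$ be the bump of $I_s$ and put $\lambda=\rho_s/(8M)$. For $\xi,\eta\in\{1,\dots,M\}$, consider the profiles
$$g_u-2\lambda\xi\chi,\qquad g_v-2\lambda\eta\chi .\tag{9}$$
All $M^2$ instances have the same first $sh$ rounds. The sum of the profiles (9) vanishes at $c_s+\lambda(\xi+\eta)$. The window of radius $\lambda/2=\rho_{s+1}$ around this point lies in the middle half of $I_s$. Different values of $\xi+\eta$ give disjoint windows.

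Information travels one edge per round, and the attackers are silent. The next $h$ evaluation points of $u$ therefore do not depend on $\eta$. For each $\xi$, they meet the windows of at most $h$ values of $\eta$. The symmetric statement holds for $v$. At most $2hM<M^2$ pairs are excluded, and any remaining pair gives stage $s+1$.

At stage $s^*$, write $\rho=\rho_{s^*}$ and compare the choices $(\xi,\eta)=(1,1)$ and $(M,M)$ in (9). They produce the same $x_u(k)$. The zeros of their profile sums differ by $(M-1)\rho/(4M)\ge\rho/6$.

In either instance, let $c$ be that zero, and take weights as in (1). On $[-1,1]$, the derivative of the weighted cost has the sign of
$$K(g_u+g_v)+\ln(\beta_u/\beta_v).$$
The sum $g_u+g_v$ has slope at least 1, and $|\ln(\beta_u/\beta_v)|\le\ln(1/\mu)$. By the choice of $K$, this sign is negative at $c-\rho/48$ and positive at $c+\rho/48$. Hence $Y(\mu)$ lies within $\rho/48$ of $c$.

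The two target sets are thus at least $\rho/6-\rho/24=\rho/8$ apart. One of them is at distance at least $\rho/16$ from $x_u(k)$, which is (5). If the trusted agents ignore untrusted agents, choose $u$ and $v$ at backbone distance $d$ and repeat the argument. ∎

### F. Proof of Theorem 3

We use the notation of Appendix E. The attackers will simulate alternative executions, a device that is classical in Byzantine agreement [16].

The backbone consists of a center $o$ and $n_a$ paths of $b$ further agents each, attached to $o$. Call these paths *legs* and their far ends *tips*. Leg $j$ has two untrusted agents $u_j^0$ and $u_j^1$, each adjacent to $o$ and to the whole leg. Exactly one of the two will be adversarial. Then $d=2b$, $\Delta=0$ and $h\le4$. The tip of leg $j$ has derivative $Lg_j$ on $[-1,1]$, where $g_j$ is a profile. The target set consists of the unique zero of $\sum_jg_j$.

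We proceed in stages of $b$ rounds, each of which *uses* $p$ new legs. After $s$ stages we maintain a window $(c-\rho,c+\rho)$ with $\rho\ge n^{-3s}$ such that:

- on the window, all profiles have slope 1 and $\sum_jg_j(x)=n_a(x-c)$;
- no tip of an unused leg has evaluated its derivative in the window;
- both untrusted agents of every unused leg have followed the algorithm.

Initially $g_j(x)=x$ and the window is $(-1,1)$. The attacker of a used leg is silent after its stage.

For the next stage, number $p$ unused legs $1,\dots,p$, and put $\lambda=\rho/(n_a2^{p+1})$. For each $\omega\in\{0,1\}^p$, define a *world* in which $g_j$ is replaced by
$$g_j-n_a\lambda\,2^{j-1}\omega_j\,\chi,\qquad j=1,\dots,p .$$
These are profiles, and the past execution is unchanged. The zero of the sum moves to $c+\lambda\sum_j2^{j-1}\omega_j$. The $2^p$ windows of radius $\lambda/2$ around these zeros are disjoint and lie in the middle half of the old window. Since $2^p<2n$ and $8n_a\le n^2$, their radius is at least $\rho/n^3$.

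Let $\omega^j$ denote $\omega$ with bit $j$ flipped. In world $\omega$, agent $u_j^{\omega_j}$ is normal. Its partner is adversarial, and in each round of the stage it sends what it sends in world $\omega^j$, where it is normal. This defines all worlds together, by induction on the round. The untrusted agents of the other unused legs follow the algorithm and count as regular for now.

*Claim.* Let $0\le i\le b-1$. After $i$ rounds of the stage, for all $\omega$ and $j$, every agent that is regular in both $\omega$ and $\omega^j$ has the same knowledge in the two worlds. The only possible exceptions are the agents of leg $j$ within $i$ steps of its tip, counted along the leg.

This is clear for $i=0$. Assume it for some $i<b-1$, and compare the messages of the next round in $\omega$ and $\omega^j$.

- The agents $u_j^0$ and $u_j^1$ send the same messages, by construction.
- Regular agents that are not exceptions have the same knowledge and the same costs, so they send the same messages.
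- The attacker of another leg $j'$ of this stage copies its behavior in $\omega^{j'}$ and in $(\omega^{j'})^j$. It is regular in both of these worlds and is not an exception, so its messages agree.
- Attackers of earlier stages are silent.

All other messages come from the exceptions. Outside that set, they reach only $u_j^0$, $u_j^1$ and the next agent along the leg. This proves the claim.

By the claim, the tips that remain unused evaluate their derivatives at the same points in all worlds during the $b$ rounds of the stage. There are at most $n_ab<2^p$ such points, so the window of some world contains none of them. Fix that world, its attackers and their messages. This completes the stage.

Perform $s=\lceil n_a/p\rceil-1$ stages. Since $n_a\ge2p$, they cover $sb\ge n_ad/(4p)\ge k$ rounds. Since $sp<n_a$, some leg is still unused. In each unused leg, declare one untrusted agent adversarial, and let it keep following the algorithm.

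Subtracting $(\rho/4)\chi$ from the profile of one unused tip leaves $x_o(k)$ unchanged and moves the minimizer by $\rho/(4n_a)$. In one of the two instances, the error of $x_o(k)$ is therefore at least
$$\frac{\rho}{8n_a}\ \ge\ n^{-3s-2}\ \ge\ 2^{-p(3s+2)}\ >\ 2^{-4n_a}. \qquad ∎$$
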